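\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\numberwithin{equation}{section}

\newcommand{\mF}{\mathcal F}
\newcommand{\mH}{\mathcal H}
\newcommand{\mM}{\mathcal M}
\newcommand{\mN}{\mathcal N}
\newcommand{\mW}{\mathcal W}
\newcommand{\mX}{\mathcal X}
\newcommand{\mY}{\mathcal Y}
\newcommand{\Run}{\textnormal{\textsf{Run}}}
\newcommand{\Listd}[2]{\textnormal{\textsf{$({#1},{#2})$-List}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Min-Cut Theorem for Zero-Error Networks with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The ambiguity of a network is the length of the shortest list to
  which the receiver can narrow down a message without error. We study
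  the \emph{rate} at which this can be done, in any network of
  point-to-point zero-error channels with any structure of malicious
  players, when the receiver has perfect feedback to all players. The
  capacity is the same for all list sizes from the ambiguity on. We
  bound it by minimum cuts, taken in the networks of fake players that
  the adversary can simulate. The bounds coincide if every channel has
  positive zero-error capacity, and they coincide for arbitrary
  channels if unique decoding is possible. For List-channels they
  differ by at most a constant that does not depend on the alphabets.

  We then show that feedback is essential for such a formula. Without
  it, for every list size $L\ge 3$, it is undecidable whether the
  capacity reaches a given rate, even for parallel noiseless channels.
\end{abstract}

\section{Introduction}

The \emph{zero-error capacity with feedback} of a noisy channel $\mW$
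was determined by Shannon in \cite{sha56}. It is either $0$ or a
number $c(\mW)$ that can be found by linear programming. Elias
\cite{eli88} allowed the receiver to output a list of $L$ messages
containing the right one. Then every channel reaches $c(\mW)$ with
feedback once $L$ is big enough, and approaches it without feedback as
$L$ grows.

Wullschleger \cite{wul04} called the smallest usable list size the
\emph{ambiguity} of a channel, and proved that it alone decides which
channels can simulate each other. He then asked what zero-error
communication is possible in a network in which some players are
malicious, and calculated the ambiguity of serial and of parallel
concatenations. Efficiency is left aside in his paper. In particular,
it does not say what takes the place of $c(\mW)$ in a network.

Rates in networks with an adversary have mostly been studied for
unique decoding. Cai and Yeung \cite{caiyeu06} found the capacity of
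acyclic networks of equal noiseless channels, a given number of which
may be corrupted. For unequal channels \cite{khea11} and for malicious
players \cite{kotots14}, the capacity is known for special networks,
including a two-node network with feedback links, and linear codes do
not always reach it. If the sender shares secrets with the other
players and a small error is allowed, the capacity is the smallest
minimum cut that remains when the malicious players are deleted
\cite{tjbk16}.

In this paper, we give a min-cut theorem for all list sizes and all
networks, cycles included, in which the receiver has feedback to every
player. Deleting the malicious players no longer gives the answer.
Let the sender $s$ be connected to $u$ and $v$, both of these to $w$,
and $w$ to the receiver $t$, by noiseless channels of one bit. Let one
of $u$ and $v$ be malicious. Deleting either leaves a cut of $1$. But
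the malicious player can simulate a second sender, who also follows
the feedback, and then $w$ has to forward both messages. For every
list size $L\ge2$, the capacity is $1/2$.

We call such a network of real and simulated players a
\emph{scenario}. Let $\Phi$ be the minimum, over all scenarios and all
their cuts, of the capacity of the cut divided by the number of
senders it separates from the receiver. This is a minimum over a
finite set. Theorem~\ref{main} states that every rate below $\Phi$ is
achievable, already with a list as short as the ambiguity of the
network. It also gives an upper bound of the same form. It follows
that the capacity is exactly $\Phi$
\begin{itemize}
\item for every network and every usable list size, if all channels
  have positive zero-error capacity, and
\item for arbitrary channels, if the network allows unique decoding.
\end{itemize}
For the List-channels of \cite{wul04}, the capacity exceeds $\Phi$ by
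at most the sum of the logarithms of their ambiguities. For general
channels of ambiguity at least $2$, our two bounds may differ, and we
do not close this gap.

The upper bound combines the scenario argument of Fischer, Lynch and
Merritt \cite{filyme86} with Shannon's counting argument. The protocol
builds on \emph{dispute control} \cite{behi06,liavai12}, where every
failed transmission reveals something about the adversary, so that
only a bounded number of transmissions fail. Over ambiguous channels
this is not enough: the adversary can create a fake player, let it
disappear, and repeat this forever. We therefore \emph{suspend} a
transmission that is disturbed by a new fake player. While that player
exists, we run much shorter transmissions planned for the larger
scenario. When it disappears, the suspended transmission continues
where it stopped. We do not use the reduction of a network to its
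paths from \cite{wul04}, which ignores that paths share
channels.\footnote{That reduction can also overestimate the ambiguity.
  Let three relays, at most one of them malicious, connect the sender
  noiselessly to an honest player, who has a channel of ambiguity $2$
  to the receiver. A majority vote gives ambiguity $2$, while the
  threshold formula of \cite{wul04} gives $3$ for the three paths.}

In the last section, we remove the feedback. For a single channel this
does not change what is possible in principle \cite{wul04}. For rates
in networks it changes the nature of the problem: we prove that for
every $L\ge3$ it is undecidable whether the capacity of parallel
noiseless channels with a given honest set structure reaches a given
rate (Theorem~\ref{undec}). Undecidability was known for network
coding with many terminals \cite{li23}, whereas our network has one
sender, one receiver and only disjoint paths between them. The special
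case of equal channels and a threshold structure is the list-decoding
problem studied in \cite{goshta21}.

\section{Definitions}

As in \cite{wul04}, a channel only specifies which outputs can occur.
All logarithms are to base $2$.

\begin{definition}
  A \emph{zero-error channel} is a relation $\mW\subseteq\mX\times\mY$
  between finite sets, such that every input $x\in\mX$ has at least
  one possible output. A set of inputs is \emph{confusable} if they
  have a possible output in common. We only consider channels for
  which $\mX$ is not confusable. The \emph{ambiguity} $A(\mW)$ is the
  largest $a$ such that every set of at most $a$ inputs is confusable.
\end{definition}

A channel has positive zero-error capacity exactly if its ambiguity is
$1$. The \emph{noiseless} channel of capacity $c$ is the identity on
$2^c$ symbols. For $a<d$, the $\Listd{a}{d}$ channel has $d$ inputs
and may output any set of $a$ inputs that contains the one sent. Its
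ambiguity is $a$.

\begin{definition}
  A \emph{network} $\mN$ is a finite directed graph $(V,E)$, which may
  have cycles and parallel edges, with a zero-error channel $\mW_e$ on
  every edge $e$. Its vertices are the \emph{players}, among them the
  sender $s$ and the receiver $t\neq s$. It comes with an \emph{honest
    set structure} $\mH$, a non-empty family of subsets of $V$ that
  contain $s$ and $t$. We write $a_e=A(\mW_e)$.
\end{definition}

Honest set structures describe the general adversaries of
\cite{hirmau97}. We assume that, for every $H\in\mH$, every player in
$H$ has a path to $t$ inside $H$. This loses nothing. If $s$ has no
such path, nothing can be sent. Any other player without such a path
has no channel to a player of $H$ who has one, so we can remove him
from $H$ without changing what the receiver may see.

\begin{definition}
  In a \emph{protocol} with $M$ messages and $n$ rounds, the sender
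  holds a message $m\in\{1,\dots,M\}$, and every channel is used once
  per round. The inputs of a player are functions of what he has seen
  so far. In a \emph{feedback-protocol}, the receiver also sends a
  value of any length to all players after each round, over a perfect
  channel.

  The adversary chooses $H\in\mH$, the inputs of the players outside
  $H$, and all channel outputs among the possible ones. The protocol
  has \emph{list size} $L$ if, whatever the message and these choices
  are, the receiver ends with a list of at most $L$ messages that
  contains $m$.
\end{definition}

\begin{definition}
  The \emph{capacity} $C_L(\mN)$ is $\limsup_n \frac1n\log M_n$, where
  $M_n$ is the largest number of messages of a protocol with $n$
  rounds and list size $L$. The \emph{feedback capacity} $C^F_L(\mN)$
  is defined in the same way with feedback-protocols. The
  \emph{ambiguity} $A(\mN)$ is the smallest $L$ for which some
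  feedback-protocol has $L+1$ messages and list size $L$.
\end{definition}

\section{Rates of Channels and Lists}

In this section, we collect the facts about single channels and about
lists that we need. The rate of a channel depends on how many senders
the adversary has to keep indistinguishable on it.

\begin{definition}
  Let $1\le b\le A(\mW)$. We put
  \[ c_b(\mW)=\min_{\mF}\ \max_{P}\ \min_{F\in\mF}\ \log\frac1{P(F)}, \]
  where $P$ ranges over the distributions on $\mX$, and $\mF$ over the
  families of sets that cover $\mX$ and in which every union of at
  most $b$ members is confusable. We write $c(\mW)=c_1(\mW)$.
\end{definition}

For $b=1$, the best family consists of all confusable sets, and
$c(\mW)$ is the value found by Shannon. The uniform distribution shows
that $c(\mW)>0$. The numbers $c_b(\mW)$ are non-decreasing in $b$, and
the family of singletons shows that $c_b(\mW)\le\log|\mX|$. For the
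$\Listd{a}{d}$ channel we have $c(\mW)=\log(d/a)$.

The next lemma is due to Elias \cite{eli88}. It uses no feedback.

\begin{lemma}\label{elias}
  Let $\mW$ be a zero-error channel.
  \begin{enumerate}
  \item[(a)] For $0<\rho<c(\mW)$ there is a $\Lambda$ such that, for
    all $\ell$, one can send $\lfloor\rho\ell\rfloor$ bits in $\ell$
    uses of $\mW$ with list size $\Lambda$.
  \item[(b)] One can send $j$ bits in $O(j+1)$ uses of $\mW$ with list
    size $A(\mW)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For (a), draw all symbols of all codewords independently from a
  distribution that attains $c(\mW)$. The probability that some output
  sequence is possible for $\Lambda+1$ of the codewords is at most
  $|\mY|^\ell2^{(\rho-c(\mW))\ell(\Lambda+1)}$, which is below $1$ for
  large $\Lambda$.

  For (b), let $a=A(\mW)$, and draw the symbols uniformly from $a+1$
  inputs that are not confusable. At each coordinate, $a+1$ given
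  codewords show all these inputs with a constant positive
  probability. A union bound over at most $2^{j(a+1)}$ sets of
  codewords finishes the proof.
\end{proof}

Let $a^*=\prod_{e\in E}a_e$. A value can be sent along a path without
cycles by using (b) on each channel, where every player passes on all
the values he decodes. For $j$ bits this takes $O(j+1)$ rounds. It
yields at most $a^*$ candidates, and the right value is among them if
the path is honest. Using one path for each honest set, we see that
$A(\mN)\le|\mH|a^*$.

With feedback, lists can be shortened at a cost that does not depend
on the length of their entries.

\begin{lemma}\label{shorten}
  There is a constant $n_0$, depending only on $\mN$, with the
  following property. Let the message consist of $J$ parts, and let
  the receiver know, for each part, at most $K'$ values that include
  the right one. Then with feedback and $JK'n_0$ further rounds he
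  obtains a list of size at most $A(\mN)$ for the whole message.
\end{lemma}

\begin{proof}
  Let $A=A(\mN)$. The receiver keeps at most $A$ candidates for the
  parts treated so far. Adding a part gives at most $AK'$ candidates.
  As long as there are more than $A$, he announces $A+1$ of them. The
  sender transmits the number of the right one, or any number if it is
  not among them, with a fixed protocol that has $A+1$ messages and
  list size $A$. The receiver discards an announced candidate that is
  missing from the resulting list. This never discards the right one,
  and it is done at most $AK'$ times per part.
\end{proof}

\begin{corollary}\label{flat}
  We have $C^F_L(\mN)=0$ for $L<A(\mN)$. For all $L\ge A(\mN)$,
  $C^F_L(\mN)$ has the same value, which we denote by $C^F(\mN)$.
\end{corollary}

\begin{proof}
  The first claim holds by the definition of $A(\mN)$. For the second,
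  repeat a protocol with $M$ messages, $n$ rounds and list size $L$
  many times, and apply Lemma~\ref{shorten}. This gives list size
  $A(\mN)$ at rate $(\log M)/(n+Ln_0)$. Now let $n$ grow.
\end{proof}

\section{Networks with Feedback}

We first describe the networks that the adversary can simulate. A
label in the following definition stands for what a player has seen.

\begin{definition}
  A \emph{world} $\omega$ consists of an honest set $H_\omega\in\mH$
  and a \emph{label} $\omega(v)$ for every $v\in H_\omega$. Let
  $\Gamma$ be a finite non-empty set of worlds that all give the
  receiver the same label. The pairs $(v,\omega(v))$ are the
  \emph{copies} of $v$ in $\Gamma$, and we say that $\omega$
  \emph{contains} $(v,\omega(v))$. If $e$ leads from $u$ to $v$, a
  copy of $v$ \emph{hears} a copy of $u$ on $e$ if some world contains
  both.

  Let $b_e(\Gamma)$ be the smallest positive integer such that no copy
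  hears more than $b_e(\Gamma)$ copies on $e$. The set $\Gamma$ is a
  \emph{scenario} if $b_e(\Gamma)\le a_e$ for all $e$.
\end{definition}

\begin{definition}
  A \emph{cut} of a scenario $\Gamma$ is a set $S$ of copies that
  contains $k(S)\ge1$ copies of the sender, but not the copy of the
  receiver. Let $\partial S$ be the set of pairs $(g,e)$ such that
  $g\in S$ and some copy outside $S$ hears $g$ on $e$. We put
  \begin{align*}
    \Phi(\mN)&=\min_{\Gamma,S}\ \frac1{k(S)}\sum_{(g,e)\in\partial S}c(\mW_e),\\
    \Phi^+(\mN)&=\min_{\Gamma,S}\ \frac1{k(S)}\sum_{(g,e)\in\partial S}
      c_{b_e(\Gamma)}(\mW_e).
  \end{align*}
\end{definition}

Note that a pair $(g,e)$ is counted once, however many copies hear it.
In the example of the introduction, take the two worlds with honest
sets $\{s,u,w,t\}$ and $\{s,v,w,t\}$, with different labels for $s$
and the same label for $w$. The cut of all copies but $t$ has the
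value $1/2$.

In a scenario, the worlds with honest set $H$ give a player at most
$a^*$ different labels, as one sees by following a path inside $H$
back from the receiver. Hence a scenario has at most
\[ K=|\mH|\,(a^*)^{|V|} \]
worlds. Up to the names of the labels there are finitely many
scenarios, and both minima can be calculated. They are positive, since
every world contains a path from $s$ to $t$.

We begin with the strategy of the adversary.

\begin{lemma}\label{upper}
  A scenario has at most $A(\mN)$ copies of the sender. Every
  feedback-protocol with $M$ messages, $n$ rounds and list size $L$
  satisfies $M\le L\,2^{n\Phi^+(\mN)}$.
\end{lemma}

\begin{proof}
  Fix a scenario $\Gamma$ and give a message to each copy of the
  sender. Let every copy run the program of its player, with the
  feedback produced by the copy of the receiver. On each channel $e$,
  give every copy of its head an output that is possible for the
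  inputs of all copies it hears on $e$. Such an output exists because
  $b_e(\Gamma)\le a_e$. A copy that hears nobody on $e$ gets a fixed
  output that is possible for some input.

  For each world $\omega$, the copies in $\omega$ now take part in a
  legal execution with honest set $H_\omega$. Indeed, the outputs on
  channels inside $H_\omega$ are possible for the inputs, and a
  malicious player can supply a suitable input on any other channel
  into $H_\omega$. So the list of the receiver contains the messages
  of all copies of the sender. Applied to a protocol with $A(\mN)+1$
  messages and list size $A(\mN)$, this proves the first claim.

  Now let $\Gamma$ and $S$ attain $\Phi^+(\mN)$. Put $k=k(S)$, and let
  $\mF_e$ be a family that attains $c'_e=c_{b_e(\Gamma)}(\mW_e)$. The
  copies of the sender outside $S$ get a fixed message. We maintain a
  set $\mM$ of $k$-tuples of messages for those in $S$, such that what
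  the copies outside $S$ have seen is the same for all tuples in
  $\mM$. At the start, $\mM$ consists of all $M^k$ tuples.

  In each round we go through the pairs $(g,e)\in\partial S$. The
  input of $g$ on $e$ is a function of the tuple. Some member of
  $\mF_e$ contains it for at least a fraction $2^{-c'_e}$ of $\mM$,
  and we keep only these tuples. The input of a copy outside $S$ does
  not depend on the tuple, so it also lies in one fixed member of
  $\mF_e$. Thus the inputs that a copy outside $S$ hears on $e$ lie in
  a fixed union of at most $b_e(\Gamma)$ members of $\mF_e$. We give
  it an output that is possible for this whole union. The copies in
  $S$ get their outputs by any fixed rule as above.

  In the end $|\mM|\ge M^k2^{-nk\Phi^+(\mN)}$. The receiver has the
  same list for all tuples in $\mM$, and it contains all their
  entries. Hence $|\mM|\le L^k$.
\end{proof}

For the protocol, we turn the cuts of a scenario into a flow. A
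\emph{route} is a sequence of distinct copies $g_0,\dots,g_j$ together
with channels $e_1,\dots,e_j$, such that $g_0$ is a copy of the
sender, $g_j$ is the copy of the receiver, and $g_i$ hears $g_{i-1}$
on $e_i$. It \emph{uses} the pairs $(g_{i-1},e_i)$. A route need not
stay in one world, so real data may be carried by players who only
exist in the simulation of the adversary.

\begin{lemma}\label{flow}
  In every scenario, the routes can be given non-negative rates such
  that those starting at any one copy of the sender add up to
  $\Phi(\mN)$, and those using any one pair $(g,e)$ add up to at most
  $c(\mW_e)$.
\end{lemma}

\begin{proof}
  Take the copies and the pairs $(g,e)$ as nodes. Join $g$ to $(g,e)$
  by an arc of capacity $c(\mW_e)$, and $(g,e)$ to every copy that
  hears $g$ on $e$ by an arc of infinite capacity. Join a new source
  to each of the $k$ copies of the sender by an arc of capacity
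  $\Phi(\mN)$. Consider a set of nodes that contains the source but
  not the receiver, and let $S$ be the set of copies in it, $k'$ of
  them copies of the sender. The arcs leaving the set have capacity at
  least
  \[ (k-k')\Phi(\mN)+\sum_{(g,e)\in\partial S}c(\mW_e)\ \ge\ k\,\Phi(\mN). \]
  By the max-flow min-cut theorem, some flow saturates all arcs of the
  source. We decompose it into paths and discard the cycles.
\end{proof}

We now describe a feedback-protocol for a given rate $0<R<\Phi(\mN)$.
Put $D=K|V|$. Choose $\theta<1$ and an integer $B$ such that
\begin{equation}\label{slack}
  \theta\,\Phi(\mN)\,B>R\,(B+D),
\end{equation}
and let $\Lambda$ be a list size from Lemma~\ref{elias}(a) that works
for every channel $e$ at rate $\theta c(\mW_e)$. Block lengths
$\ell_1,\dots,\ell_K$ will be chosen later. The constants in
$O(\cdot)$ do not depend on them. The message is a string of bits,
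continued with infinitely many zeros. The receiver announces
everything he receives. So every player can follow his calculations,
and the honest players always agree on the next step.

A set $\Gamma$ of worlds is \emph{valid} if every honest player holds
a label for it, and $\Gamma$ contains the \emph{true world}, which
consists of the actual honest set and these labels. Labels are always
renamed to numbers in $\{1,\dots,K\}$.

The protocol uses a recursive procedure $\Run(\Gamma)$, where $\Gamma$
is valid, has at most $K$ worlds and has one copy of the receiver. The
procedure repeats the following: it performs a \emph{repair} if
$\Gamma$ is not a scenario, and a \emph{job} if it is. These steps may
change the labels, but not the number of worlds, which we call the
\emph{level} of the call. The call ends only when it \emph{rejects}
one of its worlds, and then it ends at once. Both kinds of steps use
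the following subroutine.

\paragraph{Publishing.} Every player holds a \emph{report}, which is a
string of publicly known length.
\begin{enumerate}
\item For every $H\in\mH$ and $v\in H\setminus\{t\}$, the player $v$
  sends his label and his report to the receiver along a fixed path
  inside $H$. This gives at most $a^*$ candidates for $(H,v)$.
\item An \emph{extension} of $\omega\in\Gamma$ is a world with honest
  set $H_\omega$ whose label at each $v$ is a pair $(\omega(v),r_v)$.
  For $v\ne t$ this pair must be a candidate for $(H_\omega,v)$, and
  $r_t$ must be the actual report of the receiver. Let $\Gamma'$ be
  the set of all extensions. Then $|\Gamma'|\le K$. Each honest player
  takes his label and his report as his label for $\Gamma'$, which
  makes $\Gamma'$ valid.
\item As long as every world of $\Gamma$ has an extension in $\Gamma'$
  and $|\Gamma'|>|\Gamma|$, call $\Run(\Gamma')$ and remove from
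  $\Gamma'$ the world that it rejects. The inner call works with its
  own duplicate of the labels.
\item If a world of $\Gamma$ has no extension left, $\Run(\Gamma)$
  rejects it. Otherwise every world has exactly one extension, whose
  reports are said to be \emph{published} for that world.
\end{enumerate}
Step 3 makes at most $K$ calls, all of a higher level. At level $K$ it
makes none. To \emph{refine} $\Gamma$ means to replace every world by
its extension from the latest publishing. The labels change only when
we say so.

\paragraph{Repair.} Choose a channel $e$ from $u$ to $v$ on which some
copy hears more than $a_e$ copies. The player $u$ sends his label over
$e$ with list size $a_e$. The report of $v$ is the list he decodes,
and the other reports are empty. They are published. If there is a
world $\omega$ with $u,v\in H_\omega$ whose published list does not
contain $\omega(u)$, reject it. Otherwise refine $\Gamma$.

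\paragraph{Job.} Let $k$ be the level and $\ell=\ell_k$. Fix rates for
the routes of $\Gamma$ as in Lemma~\ref{flow}. A route of rate $f$ has
room for a \emph{fragment} of $\lfloor\theta f\ell\rfloor$ bits. The
number of routes is bounded by a constant. So there is an integer
$\beta_k=\theta\Phi(\mN)\ell-O(1)$, depending only on the level, such
that every copy of the sender can cut $\beta_k$ bits into fragments
for its routes.

The job \emph{reserves} the first $B\beta_k$ positions of the message
that are neither reserved nor delivered. The bits in these positions
are its \emph{piece}, which is divided into $B$ batches of $\beta_k$
bits. The job has $B+D$ stages. A fragment of batch $i$ makes step $j$
of its route in stage $i+j-1$. In one stage, a copy therefore has at
most $\theta c(\mW_e)\ell$ bits to send on $e$. We pad them to a
\emph{packet} of $\lfloor\theta c(\mW_e)\ell\rfloor$ bits. Every
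player acts as the copy given by his label. A stage runs as follows.
\begin{enumerate}
\item All packets are sent, in $\ell$ rounds. On each incoming
  channel, a player decodes a list of at most $\Lambda$ packets.
\item For each of his lists, he reports at most $\Lambda^2$ indices
  such that any two packets in the list differ at one of them. The
  reports are published.
\item For each packet he has sent, he reports its bits at all indices
  that were just published for that channel, in any world. The reports
  are published.
\item For each copy $g$ that his own copy hears on a channel, he looks
  up a world that contains both copies, fixed in advance. As the
  packet of $g$, he takes the entry of his list that agrees with the
  bits published for $g$ in this world. If there is no unique such
  entry, he takes zeros.
\end{enumerate}
After the last stage, the receiver announces the piece that he has
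assembled for each copy of the sender. The sender reports whether the
piece announced for his copy is right, and this is published. If the
answer is yes in every world, the job is \emph{successful} and its
positions are \emph{delivered}.

Otherwise every player reports his \emph{transcript}, and these are
published. A transcript consists of the channel outputs that the
player got in step 1 of all stages and, for the sender, of the piece.
Together with his label and the public data of the job, it determines
the packets that he sends and the reports that he makes in the job. We
call a world \emph{consistent} if, according to its published
transcripts,
\begin{itemize}
\item on every channel between two of its honest players, the outputs
  are possible for the inputs, and
\item its honest players make exactly the reports that were published
  for this world during the job.
\end{itemize}
If some world is not consistent, reject it. Otherwise refine $\Gamma$.
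A job that ends without success, by a rejection or a refinement,
releases its positions.

\medskip

The next two lemmas show that the procedure is correct, and that the
adversary can only make it waste a bounded amount of time.

\begin{lemma}\label{correct}
  The true world is never rejected, and $\Gamma$ stays valid. The
  piece of a successful job is one of the at most $K$ pieces announced
  in it. A repair or an unsuccessful job either rejects a world or
  increases the number of copies in $\Gamma$.
\end{lemma}

\begin{proof}
  We use downward induction on the level. The inner calls do not
  reject the extension of the true world by the actual reports. So the
  true world always keeps this extension, and the reports published
  for it are the actual ones. It therefore passes the test of a repair
  and is consistent, and $\Gamma$ stays valid when it is refined. In a
  successful job, the actual report of the sender is yes. This proves
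  the first two claims.

  Suppose that a repair rejects nothing. Take a copy of $v$ that hears
  more than $a_e$ copies on $e$. The lists published in the worlds
  that contain it include more than $a_e$ labels in total, and each
  has at most $a_e$ entries. So they are not all equal, and refining
  splits this copy.

  Suppose that an unsuccessful job rejects nothing and splits no copy.
  Then all worlds are consistent, and each copy has a single
  transcript. That of the receiver is the actual one. Let $g'$ hear
  $g$ on $e$, and let $\omega$ be the world that $g'$ looks up. Since
  $\omega$ is consistent, the following holds in every stage: the
  packet of $g$ is in the list of $g'$, the published indices separate
  this list, and the bits published for $g$ in $\omega$ are those of
  its packet. Hence $g'$ takes the packet that $g$ sent. By induction
  along the routes, the receiver has assembled, for every copy of the
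  sender, the piece in the transcript of that copy. By consistency
  again, the published answer of the sender is yes in every world. So
  the job was successful, which is a contradiction.
\end{proof}

The \emph{deficit} of an interval of time is $R$ times its number of
rounds, minus the number of positions delivered in it. Rounds and
deliveries of inner calls are included.

\begin{lemma}\label{deficit}
  For every $\ell_0$, there are block lengths
  $\ell_1,\dots,\ell_K\ge\ell_0$ and a constant $\Delta$ such that the
  deficit from the start of any call of $\Run$ to any moment of this
  call is at most $\Delta$.
\end{lemma}

\begin{proof}
  We choose $\ell_k$ and a bound $\Delta_k\ge0$ for calls of level $k$
  in the order $k=K,K-1,\dots,1$. Let $\Delta'$ be the largest bound
  for the levels above $k$, and $\Delta'=0$ for $k=K$.

  A successful job publishes $2(B+D)+1$ times, with reports of
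  $O(\log\ell_k)$ bits. Outside its inner calls, it takes
  $(B+D)\ell_k+O(\log\ell_k)$ rounds and delivers $B\beta_k$
  positions. It makes $O(1)$ inner calls. Its deficit is therefore at
  most
  \[ \bigl(R(B+D)-\theta\Phi(\mN)B\bigr)\ell_k+O(\log\ell_k)+O(\Delta'). \]
  By (\ref{slack}), we can choose $\ell_k\ge\ell_0$ so large that this
  is negative.

  Any repair or job, finished or not, takes $O(\ell_k)$ rounds outside
  its inner calls and makes $O(1)$ inner calls. So its deficit is at
  most $O(\ell_k+\Delta')$. There are never more than $D$ copies in
  $\Gamma$. By Lemma~\ref{correct}, the call up to any moment thus
  consists of successful jobs and at most $D+1$ other repairs or jobs.
  We can take $\Delta_k=O(\ell_k+\Delta')$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
  For every network $\mN$ and every list size $L\ge A(\mN)$,
  \[ \Phi(\mN)\ \le\ C^F_L(\mN)\ \le\ \Phi^+(\mN). \]
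  If all channels have ambiguity $1$, and in particular if they are
  noiseless, then $C^F_L(\mN)=\Phi(\mN)$.
\end{theorem}

\begin{proof}
  The upper bound is Lemma~\ref{upper}. If all $a_e$ are $1$, then
  $\Phi^+(\mN)=\Phi(\mN)$.

  For the lower bound, start with one world for each $H\in\mH$, with
  all labels equal. This set is valid. Call $\Run$ on it, and whenever
  the call rejects a world, remove that world and call $\Run$ again.
  There are at most $|\mH|$ such calls. Stop after $n$ rounds. By
  Lemma~\ref{deficit}, at least $N=\lfloor Rn-|\mH|\Delta\rfloor$
  positions have been delivered. We let the message have $N$ bits.

  At any time, at most one job of each level is in progress. So at
  most $Q=B\sum_k\beta_k$ positions are reserved. Let $p$ be the
  largest position that was ever reserved, and note that $p\ge N$.
  When it was reserved, all smaller positions were reserved or
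  delivered. Hence all but at most $Q$ of the first $N$ positions have
  been delivered.

  There were at most $n/\ell_0$ successful jobs. The receiver knows at
  most $K$ candidates for the piece of each, and two candidates for
  each missing bit. By Lemma~\ref{shorten}, he gets a list of size
  $A(\mN)$ in $(n/\ell_0+Q)(K+1)n_0$ further rounds. Letting $n$ grow,
  we obtain
  \[ C^F_L(\mN)\ \ge\ \frac{R}{1+(K+1)n_0/\ell_0}. \]
  Since $\ell_0$ and $R<\Phi(\mN)$ are arbitrary, the theorem follows.
\end{proof}

To evaluate the formula, only small scenarios are needed.

\begin{lemma}\label{small}
  The minimum $\Phi(\mN)$ is attained by a scenario with $k\le A(\mN)$
  worlds, which contain $k$ different copies of the sender, and a cut
  that contains all these $k$ copies.
\end{lemma}

\begin{proof}
  Let $\Gamma$ and $S$ attain the minimum. For each copy of the sender
  in $S$, keep one world that contains it, and delete all other
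  worlds. We get a scenario. The remaining copies of $S$ form a cut
  with the same $k(S)$, and no pair is added to $\partial S$. The
  bound on $k$ is part of Lemma~\ref{upper}.
\end{proof}

In the example of the introduction, $A(\mN)=2$ and every cut has a
pair in $\partial S$, so the capacity is indeed $1/2$. The first of
the following corollaries extends Shannon's theorem to networks with
malicious players. Note that a channel whose own zero-error capacity
is $0$ contributes its full value $c(\mW_e)$.

\begin{corollary}
  Let the channels be arbitrary, and let $A(\mN)=1$. Then $C^F(\mN)$
  is the minimum, over $H\in\mH$, of the minimum $s$-$t$ cut of the
  subnetwork on $H$ with edge weights $c(\mW_e)$.
\end{corollary}

\begin{proof}
  By Lemma~\ref{small}, $\Phi(\mN)$ is attained by a single world. The
  cuts of such a scenario are the ordinary cuts of its honest set, and
  all $b_e(\Gamma)$ are $1$. Hence $\Phi^+(\mN)\le\Phi(\mN)$.
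\end{proof}

\begin{corollary}\label{lists}
  If every $\mW_e$ is an $\Listd{a_e}{d_e}$ channel, then
  \[ \Phi(\mN)\ \le\ C^F(\mN)\ \le\ \Phi(\mN)+\sum_{e\in E}\log a_e. \]
\end{corollary}

\begin{proof}
  In the cut of Lemma~\ref{small}, each channel occurs in at most $k$
  pairs of $\partial S$. Moreover,
  $c_b(\mW_e)\le\log d_e=c(\mW_e)+\log a_e$ for all $b\le a_e$.
\end{proof}

Ambiguity costs rate even when all players are honest, because a
player has to forward all the candidates that he cannot rule out.

\begin{corollary}
  Let $\mH=\{V\}$. For a player $u$, let $\alpha(u)$ be the smallest
  product of the ambiguities along a path that leads from $s$ either
  to $u$ or to $t$. Give each edge $e$ leaving $u$ the weight
  $c(\mW_e)/\alpha(u)$. Then $\Phi(\mN)$ is at least the minimum
  $s$-$t$ cut for these weights. Equality holds if all $a_e$ are
  powers of the same integer.
\end{corollary}

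\begin{proof}
  Take $\Gamma$ and $S$ from Lemma~\ref{small}. Following a path back
  to $s$ shows that a copy of $u$ lies in at most $\alpha(u)$ worlds.
  In each of the $k$ worlds, the players whose copies are in $S$ form
  an $s$-$t$ cut, and its edges give pairs in $\partial S$. The
  weights of these $k$ cuts therefore add up to at most
  $\sum_{(g,e)\in\partial S}c(\mW_e)$. This proves the inequality.

  For equality, take worlds $i=0,\dots,\alpha(t)-1$, where world $i$
  gives $v$ the label $\lfloor i/\alpha(v)\rfloor$. All values of
  $\alpha$ are powers of one integer, and $\alpha(v)\le a_e\alpha(u)$
  for an edge $e$ from $u$ to $v$. So a copy of $v$ hears
  $\max(1,\alpha(v)/\alpha(u))\le a_e$ copies on $e$, and we have a
  scenario. It has $\alpha(t)/\alpha(u)$ copies of $u$. Let $S$
  consist of all copies of the players on the sender's side of a
  minimum cut.
\end{proof}

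\section{Networks without Feedback}

A \emph{parallel network} has intermediate players $j=1,\dots,N$. Each
has a noiseless channel from the sender and one to the receiver, both
of integer capacity $c_j\ge1$. We speak of \emph{channel} $j$, treat
honest sets as sets of channels, and write $c(T)=\sum_{j\in T}c_j$.
With feedback, the capacity is $\min_{H\in\mH}c(H)$ for all
$L\ge A(\mN)$, because the worlds in Lemma~\ref{small} cannot share a
copy of an intermediate player. We will show that without feedback no
such formula can exist.

Without feedback, what an honest player $j$ sends in $n$ rounds is a
function $x_j(m)$ of the message, with at most $2^{c_jn}$ values.
Conversely, any such functions can be realized in $n+1$ rounds. Two
messages \emph{agree} on $T$ if they have the same value
$x_T=(x_j)_{j\in T}$. The list size $L$ can be reached exactly if
there is no \emph{collision}: no distinct messages $m_0,\dots,m_L$ and
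sets $H_0,\dots,H_L\in\mH$ such that $m_i$ and $m_{i'}$ agree on
$H_i\cap H_{i'}$ for all $i,i'$.

A function $h$ on the subsets of $[r]=\{1,\dots,r\}$ is \emph{almost
  entropic} if it is a limit of functions
$I\mapsto\mathbf H(Z_i:i\in I)$, where $\mathbf H$ is the entropy and
the $Z_i$ are finite random variables. These functions form a closed
convex cone \cite{yeung08}. We use the following result of Yashfe
\cite[Theorem 1]{yashfe25}: no algorithm decides, given $r$ and an
integer-valued $h$, whether $h$ is almost entropic.

Encoding entropy functions in a network goes back to \cite{chagra08}.
Our difficulty is that the receiver only asks for the message, so that
we have to enforce functional dependencies between the channels
through collisions alone. The code that avoids these collisions fixes
inner products, an idea of Behrend \cite{behrend46} that is related to
the polytope codes of \cite{kotots14}.

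\begin{theorem}\label{undec}
  Let $L\ge3$ be fixed. No algorithm decides, given a parallel network
  $\mN$ and an integer $R$, whether $C_L(\mN)\ge R$.
\end{theorem}

\begin{proof}
  Let $h$ be given. We may assume that $h(\emptyset)=0$ and that $h$
  is monotone and submodular, since otherwise it is not almost
  entropic. We may also delete the elements with $h(\{i\})=0$. So let
  $r\ge1$ and $h(I)\ge1$ for all non-empty $I$. Put $R=7h([r])$. We
  build a network with $C_L(\mN)\ge R$ if and only if $h$ is almost
  entropic.

  \emph{The network.} For each non-empty $I\subseteq[r]$ there are
  four channels $P_I^1,\dots,P_I^4$ of capacity $h(I)$. Let
  $Y_I=\{P_I^1,P_I^4\}$ and $Y_I'=\{P_I^2,P_I^3\}$, and write $Y_i$
  for $Y_{\{i\}}$. A \emph{test} consists of four disjoint sets of
  channels $T_1,\dots,T_4$. It \emph{fails} if there are distinct
  messages $m_0,\dots,m_3$ such that $m_{i-1}$ and $m_i$ agree on
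  $T_i$ for $i=1,\dots,4$, where $m_4=m_0$. We use the following
  tests. Each has one new channel, whose capacity is shown in square
  brackets.
  \[
  \begin{array}{lllll}
    & T_1 & T_2 & T_3 & T_4\\[2pt]
    \text{(i) for } j\in\{2,3\}: & \{P_I^1\} & \{P_I^j\} & \{P_I^4\} & [R-h(I)]\\
    \text{(ii) for } i\in I,\ |I|\ge2: & Y_I & Y_i & Y_I' & [R-2h(\{i\})]\\
    \text{(iii)}: & \emptyset & \emptyset & \emptyset &
       \bigcup_{i\in I}Y_i\ \cup\ [R-2h(I)]
  \end{array}
  \]
  Each test has $L+1$ honest sets. Four of them start out as
  $T_4\cup T_1$, $T_1\cup T_2$, $T_2\cup T_3$ and $T_3\cup T_4$, and
  the others start out empty. For any two honest sets of different
  tests, we add a \emph{guard} channel of capacity $R$ that belongs to
  these two sets only.

  If a test fails and there are at least $L+1$ messages, the honest
  sets of this test give a collision. Conversely, let every guard
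  carry the whole message. Two honest sets share a guard if they are
  equal or belong to different tests. So a collision must use the
  $L+1$ sets of one test, and then this test fails.

  \emph{From a code to random variables.} Let $C_L(\mN)\ge R$. Then,
  for a sequence of lengths $n$, there are codes with
  $M\ge2^{Rn-o(n)}$ messages in which no test fails. Let the message
  be uniform, and write $X_T$ for the random value of $x_T$.

  We claim that every test of type (i) or (ii) satisfies
  \begin{equation}\label{dep}
    \mathbf H(X_{T_2}\mid X_{T_1},X_{T_3})=o(n).
  \end{equation}
  Write $u(m)=(x_{T_1}(m),x_{T_3}(m))$, and let $U$ be its random
  value. Call a pair $(u,y)$ \emph{frequent} if at least four messages
  have $u(m)=u$ and $x_{T_2}(m)=y$. As
  $c(T_1\cup T_2\cup T_3)\le6h([r])<R$, the pair $(U,X_{T_2})$ is
  frequent with probability $1-o(1)$.

  Fix $y$, and suppose that $m_0\ne m_3$ agree on $T_4$ and that both
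  $(u(m_0),y)$ and $(u(m_3),y)$ are frequent. We can then choose $m_1$
  with the values $(u(m_0),y)$ and $m_2$ with the values $(u(m_3),y)$
  such that all four messages are distinct, and the test fails. So for
  each $y$, at most $2^{c(T_4)n}$ messages $m$ make $(u(m),y)$
  frequent. Let $\deg(u)$ be the number of $y$ for which $(u,y)$ is
  frequent. Summing over $y$ and using $c(T_2)+c(T_4)=R$, we get
  $\mathbb E[\deg(U)]\le2^{Rn}/M\le2^{o(n)}$. We distinguish whether
  $(U,X_{T_2})$ is frequent, and obtain by Jensen's inequality
  \[ \mathbf H(X_{T_2}\mid U)\le1+o(1)\,c(T_2)\,n
     +\log\bigl(1+\mathbb E[\deg(U)]\bigr)=o(n). \]
  This proves (\ref{dep}).

  Put $Z_i=X_{Y_i}$. The tests (i) give
  $\mathbf H(X_{Y_I'}\mid X_{Y_I})=o(n)$. With the tests (ii), it
  follows that $\mathbf H(Z_i\mid X_{Y_I})=o(n)$ for all $i\in I$.
  Hence $\mathbf H(Z_i:i\in I)\le2h(I)n+o(n)$. In a test (iii),
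  $x_{T_4}$ must be injective, so
  \[ \mathbf H(Z_i:i\in I)\ \ge\ \log M-(R-2h(I))n\ \ge\ 2h(I)n-o(n). \]
  Dividing by $2n$, we see that $h$ is almost entropic.

  \emph{From random variables to a code.} Let $h$ be almost entropic,
  and let $0<\epsilon<1$. Choose $Z_1,\dots,Z_r$ with rational
  probabilities whose joint entropies are within $\epsilon$ of $2h$.
  Let $Z_0$ be independent of them and uniform on $2^{5h([r])}$
  values. For a large multiple $n$ of all denominators, take as
  messages the sequences of length $n$ whose empirical distribution is
  that of $(Z_0,\dots,Z_r)$. Let $\xi_I(m)$ consist of the components
  of $m$ with index in $I$. By the usual estimates for types, there
  are $2^{(R\pm O(\epsilon))n}$ messages, $\xi_I$ takes at most
  $2^{(2h(I)+\epsilon)n}$ values, and each value is taken by at most
  $2^{(R-2h(I)+2\epsilon)n}$ messages. Let $\iota_I(m)$ be the number
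  of $m$ among the messages with the same value of $\xi_I$.

  Let $G=\lceil2^{1/\epsilon}\rceil$. Encode $\xi_I$ injectively as a
  pair of vectors $p,q\in\{0,\dots,G-1\}^d$, where
  $d=\lceil(h(I)+\epsilon)n/\log G\rceil$. We keep a largest set of
  messages on which $|p|^2$, $|q|^2$ and $\ip pq$ are constant, for
  every $I$. This only loses a factor polynomial in $n$. The channels
  $P_I^1,\dots,P_I^4$ carry
  \[ p,\qquad 2p+q,\qquad p+2q,\qquad q. \]
  The new channel of a test carries $(p-q,\iota_I)$ for type (i),
  $\iota_{\{i\}}$ for type (ii) and $\iota_I$ for type (iii). The
  guards carry the message. Every channel $j$ has at most
  $2^{(c_j+O(\epsilon))n}$ values, so $(1+O(\epsilon))n$ rounds
  suffice, and the rate is $R-O(\epsilon)$.

  It remains to check that no test fails. In each case we show that
  the agreements force $m_0=m_3$. For type (iii), $x_{T_4}$ determines
  $\xi_I$ and $\iota_I$, and hence the message. For type (ii), each of
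  $x_{T_1}$, $x_{T_2}$ and $x_{T_3}$ determines $\xi_{\{i\}}$. So
  $m_0$ and $m_3$ have the same $\xi_{\{i\}}$ and the same
  $\iota_{\{i\}}$.

  For type (i), let $(p_i,q_i)$ be the pair that encodes $\xi_I(m_i)$,
  and let $\gamma=\ip{p_i}{q_i}$. With $(\lambda,\mu)$ equal to
  $(2,1)$ or $(1,2)$, the agreements give
  \[ p_0=p_1,\qquad \lambda p_1+\mu q_1=\lambda p_2+\mu q_2,\qquad
     q_2=q_3,\qquad p_3-q_3=p_0-q_0. \]
  Put $\delta=p_3-p_0=q_3-q_0$ and
  $w=\lambda(p_2-p_0)=\mu(q_1-q_3)$. From $|p_3|=|p_0|=|p_2|$ we get
  $\ip{p_0}{\delta}=-|\delta|^2/2$ and
  $\ip{p_0}{w}=-|w|^2/(2\lambda)$. We now compute $\ip{p_0}{q_3}$ in
  two ways:
  \[ \ip{p_0}{q_0+\delta}=\gamma-\frac{|\delta|^2}{2},\qquad
     \ip{p_0}{q_1-w/\mu}=\gamma+\frac{|w|^2}{2\lambda\mu}. \]
  Therefore $\delta=0$. So $m_0$ and $m_3$ have the same $\xi_I$ and
  the same $\iota_I$, and they are equal. As $\epsilon$ is arbitrary,
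  $C_L(\mN)\ge R$.
\end{proof}

\end{document}
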